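# Solving Partially Observable Stochastic Games with Public Observations without Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Many competitive interactions with hidden information have no natural end, and their late stages matter as much as their early ones. Horák and Bošanský (2019) proved that the *discounted* value can be approximated in partially observable stochastic games with public observations (PO-POSGs), where both players have private states and hidden actions. We extend this guarantee to the long-run average reward. Our results are the following. (1) If the public belief is stable, a uniform value independent of the initial belief exists for all rewards exactly when the players have no disjoint dominions. (2) Under a stronger form of stability, the value functions of such games have a Lipschitz constant that depends on neither the horizon nor the discount factor. (3) An algorithm approximates the uniform value and, for PO-POSGs, returns finite-state strategies. In the setting of (2), it runs in polynomial time for a fixed number of states. (4) Approximation becomes undecidable if either hypothesis is dropped. Every discounted PO-POSG reduces to a special case of these results.

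## Introduction

Patrolling and network defense are ongoing activities in which each side hides its position and its moves. Partially observable stochastic games (POSGs) model such situations. They are hard to solve because a player must reason about what the opponent believes, what the opponent believes about him, and so on.

Horák and Bošanský (2019) identified a class in which this hierarchy collapses although both players hold private information. In a PO-POSG, each player sees his own state, and all evidence about the opponent is public. Their main theorem states that, for a discount factor $\gamma<1$, a heuristic search algorithm terminates with an $\epsilon$-approximation of the value. The proof uses discounting twice: it bounds the search depth, and it gives a Lipschitz constant of order $1/(1-\gamma)$. They leave other objectives as future work.

Some hypothesis must replace discounting, since the long-run value cannot be approximated even with one player (Madani, Hanks, and Condon 2003). We use two hypotheses on the dynamics. *Stability* says that knowledge of the initial state eventually adds nothing to what the public observations tell about the current state. *Absence of disjoint dominions* says that the two players cannot confine the play to disjoint sets of states. Our contributions are:

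1. In stable games, absence of disjoint dominions is necessary and sufficient for a constant uniform value to exist for all rewards (Theorem 1).
2. If the game is moreover *forgetful*, the Lipschitz constant of order $1/(1-\gamma)$ can be replaced by an explicit constant $\Lambda$, valid for all $\gamma\le1$ and all horizons. Each player has a single strategy that guarantees the uniform value with a total loss of at most $2\Lambda$ at every horizon (Theorem 2).
3. We give an algorithm that approximates the uniform value, with an explicit running time and finite-state strategies (Theorem 3).
4. Neither hypothesis alone makes approximation decidable (Proposition 2).

Discounting amounts to a publicly announced restart, which enforces both hypotheses (Proposition 1). Theorem 3 therefore recovers the approximation guarantee of Horák and Bošanský for every discounted PO-POSG, with a different algorithm. It also covers games in which no restart is ever announced and the state never becomes known.

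## Related Work

Later algorithms treat one-sided games (Horák et al. 2023) and general zero-sum POSGs (Delage et al. 2022; Escudie, Sabatelli, and Dibangoye 2026). These works assume discounting or a finite horizon.

Without discounting, the value may fail to exist even when the players have the same information (Ziliotto 2016). Saha (2014) gives sufficient conditions in that symmetric setting. The closest result to ours is due to Chatterjee et al. (2026). They prove existence and approximability of the uniform value for hidden stochastic games under a Doeblin condition on beliefs, and they verify the condition for primitive games and ergodic blind games. Their players have no private information and observe each other's actions, and we remove both restrictions. We do not claim that their condition implies stability. However, both of their structural subclasses satisfy the assumptions of Theorem 2, and our algorithm terminates on their whole class.

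With private information on both sides, the uniform value may fail to exist even for constant states (Aumann and Maschler 1995). Gensbittel and Renault (2015) prove that a limit value exists when the private states follow uncontrolled Markov chains and actions are public. They obtain a uniform value for irreducible aperiodic chains by letting a player stop using his information until it has decayed. This is not possible in general when observations are forced and influence the transitions.

The dominion criterion comes from fully observed games (Akian, Gaubert, and Hochart 2015; Hochart 2019). For one player, the combination of a reachability condition with a forgetting condition goes back to Platzman (1980); see also Demirci, Kara, and Yüksel (2023), and Yu and Bertsekas (2008) for finite-state controllers. Our forgetting condition is in the spirit of Kaijser (1975). Dobrushin coefficients and variance decay are established tools for filter stability (McDonald and Yüksel 2020; Kim and Mehta 2023).

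## POSGs with Public Observations

We use a slightly larger model, which also has a state component that neither player sees.

**Definition 1.** A *game with public observations* has a finite state set $S=S_0\times S_1\times S_2$, finite action sets $A_1,A_2$, a finite observation set $O$, and rewards $R(s,a)\in[0,1]$. The probability of the observation $o$ and the next state $s'$ has the form
$$P(o,s'|s,a)=K_0(o,s_0'|s_0)\,K_1(o,s_1'|s_1,a_1)\,K_2(o,s_2'|s_2,a_2)$$
for nonnegative functions $K_0,K_1,K_2$.

A *belief* is a product distribution $b=p_0\otimes p_1\otimes p_2$ on $S$. The first state $s^1$ is drawn from a belief known to both players. At stage $t$, player $i$ sees $s_i^t$ and privately chooses $a_i^t$, after which both players see $o^t$. Player 1 receives $R(s^t,a^t)$ from player 2, and this reward is not observed. The players have perfect recall and may randomize.

A PO-POSG is the case $|S_0|=1$, $K_0=1$, $o=(o_1,o_2)$ and
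$$K_i=Z_{-i}(o_{-i}|s_ia_i)\,T_i(s_i'|s_ia_io_io_{-i}),$$
where $Z_i$ and $T_i$ are its observation and transition probabilities. A hidden stochastic game is the case $|S_1|=|S_2|=1$ with both actions included in $o$.

For $\gamma\in(0,1]$ and a strategy profile $\sigma$, let $u_n(b,\sigma)=\mathbb E\sum_{t\le n}\gamma^{t-1}R(s^t,a^t)$. Let $V_n(b)$ be the value of this finite game. For $\gamma<1$, the discounted value is $V^\gamma=\lim_nV_n$. We take $\gamma=1$ unless stated otherwise.

**Definition 2.** A number $g$ is the *uniform value* at $b$ if, for each $\epsilon>0$, there are $\sigma_1,\sigma_2,n_0$ such that
$$u_n(b,\sigma_1,\sigma_2')\ge n(g-\epsilon),\qquad u_n(b,\sigma_1',\sigma_2)\le n(g+\epsilon)$$
for all $n\ge n_0$ and all $\sigma_1',\sigma_2'$. The uniform value is *constant* if the same $g$ works for every belief.

Call a strategy *simple* if it depends only on the public history $h\in O^*$ and the player's current state. The following reduction is standard.

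**Lemma 1.** *Given $p_i$, any strategy of player $i$ can be replaced by a simple one without changing the joint law of the public history, current state and current actions at any stage. The replacement does not depend on the opponent's strategy or on the other factors of the belief.*

*Proof.* Give each private history of player $i$ the product of its $p_i$, $\sigma_i$ and $K_i$ factors as its weight. Let $x_i^h(s_i,a_i)$ be the total weight of the histories that have public part $h$ and end in $(s_i,a_i)$. Define $x_0^h(s_0)$ likewise. The probability of $(h,s,a)$ is $x_0^h(s_0)x_1^h(s_1,a_1)x_2^h(s_2,a_2)$, and
$$\sum_{a_i'}x_i^{ho}(s_i',a_i')=\sum_{s_i,a_i}x_i^h(s_i,a_i)K_i(o,s_i'|s_i,a_i).$$
By induction on the length of $h$, the simple strategy that plays proportionally to $x_i^h(s_i,\cdot)$ produces the same weights. □

For a simple profile $\sigma$ and $h\in O^t$, define the matrix
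$$M_h^\sigma(s,s')=\Pr[o^1\cdots o^t=h,\ s^{t+1}=s'\mid s^1=s].$$
We omit $\sigma$ when it is clear. Writing $\sigma|h$ for the continuation of $\sigma$ after $h$, we have $M^\sigma_{hw}=M_h^\sigma M_w^{\sigma|h}$.

For a row vector $v$, let $|v|=\sum_sv(s)$. Then $|bM_h|$ is the probability of $h$, and $b_h=bM_h/|bM_h|$ is the posterior. Terms of probability zero are omitted from sums. The matrix $M_h$ is a tensor product, so $b_h$ is a belief whenever $b$ is, and its first two factors depend only on $p_0,p_1,\sigma_1$ and $h$.

We write $e^s$ for the point mass at $s$, and $\operatorname{dist}(b,c)=\frac12\|b-c\|_1$. All Lipschitz constants refer to this distance.

**Lemma 2.** *Let $\gamma\in(0,1]$.*

*(a) If $\sigma$ is simple, $\sigma_1$ is optimal for $V_n(b)$, and $t\le n$, then*
$$V_n(b)\le u_t(b,\sigma)+\gamma^t\sum_{h\in O^t}|bM_h|\,V_{n-t}(b_h).$$
*The reverse inequality holds if $\sigma_2$ is optimal instead.*

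*(b) Say that $\sigma_1$ secures $f\in\mathbb R^{S_2}$ at $(p_0,p_1)$ in $n$ stages if $u_n(p_0\otimes p_1\otimes p_2,\sigma_1,\sigma_2)\ge f\cdot p_2$ for all $p_2,\sigma_2$. Such a strategy exists, and can be taken simple, if and only if $f\cdot p_2\le V_n(p_0\otimes p_1\otimes p_2)$ for all $p_2$.*

*Proof.* (a) Player 2 can follow $\sigma_2$ for $t$ stages and then, after $h$, play optimally for $V_{n-t}(b_h)$. The other case is symmetric.

(b) Necessity is clear. For sufficiency we use the dual game of De Meyer (1996), in which player 2 privately chooses $s_2^1$ and $f(s_2^1)$ is subtracted from the payoff. This finite game has value $\min_{p_2}[V_n(p_0\otimes p_1\otimes p_2)-f\cdot p_2]\ge0$. An optimal strategy of player 1 in it secures $f$, and Lemma 1 makes that strategy simple. □

### Dominions and Stability

**Definition 3.** A set $E\subseteq S$ is a *dominion* of player $i$ if, from some initial state in $E$, he has a strategy that keeps the state in $E$ forever with probability one against every opposing strategy. The game has *no disjoint dominions* if each dominion of player 1 intersects each dominion of player 2.

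We call $(\ell,\delta)$, with $\delta>0$, *meeting constants* if the following holds. For all beliefs $b,b'$ and simple strategies $\sigma_1,\sigma_2'$, there are simple strategies $\sigma_2,\sigma_1'$, times $t,t'\le\ell$ and a state $s^*$ with
$$\Pr\nolimits_{b,\sigma}[s^{t+1}=s^*]\ge\delta,\qquad \Pr\nolimits_{b',\sigma'}[s^{t'+1}=s^*]\ge\delta.\tag{1}$$

**Lemma 3.** *A game without disjoint dominions has meeting constants.*

*Proof.* Let $\sigma_2$ and $\sigma_1'$ choose actions uniformly. The states that have positive probability at some stage under $(b,\sigma)$ form a dominion of player 1. Those under $(b',\sigma')$ form a dominion of player 2. These two sets intersect.

Let $U_j$ be the set of quadruples $(b,\sigma_1,b',\sigma_2')$ for which both probabilities in (1) exceed $1/j$ for some $s^*$ and some $t,t'\le j$. The sets $U_j$ are open and increasing, and they cover a space that is compact in the product topology. Hence one $U_j$ is the whole space, and $(j,1/j)$ are meeting constants. □

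For a nonnegative matrix $M$, let $\operatorname{diam}(M)$ be the largest distance between two of its nonzero rows after each is normalized to mass one. Set $\operatorname{diam}(0)=0$.

**Definition 4.** Let
$$\omega_k=\sup_{c,\sigma}\ \sum_sc(s)\sum_{h\in O^k}|e^sM_h|\operatorname{dist}(e^s_h,c_h),$$
where $c$ ranges over beliefs and $\sigma$ over simple profiles. The game is *stable* if $\inf_k\omega_k=0$. It is *forgetful*, with constants $m\ge1$ and $\rho\in(0,1]$, if for every simple $\sigma$ and every state $s$,
$$\sum_{h\in O^m}|e^sM_h|\operatorname{diam}(M_h)\le1-\rho.\tag{2}$$

Condition (2) asks that, with positive probability, the posteriors from any two initial states compatible with the observations overlap.

To relate the two notions, define for a distribution $c$ on $S$ and a signed vector $v$
$$\Delta_t(v;c,\sigma)=\sum_{h\in O^t:\ cM_h\ne0}\big\|vM_h-|vM_h|\,c_h\big\|_1.$$
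This is a seminorm in $v$. It vanishes at $v=c$, is at most $2\|v\|_1$, and satisfies
$$\Delta_{t+r}(v;c,\sigma)=\sum_{h\in O^t:\ cM_h\ne0}\Delta_r(vM_h;c_h,\sigma|h).\tag{3}$$
Let $\theta_t$ be the supremum of $\Delta_t(v;c,\sigma)$ over all distributions $v,c$ and simple $\sigma$. Splitting a signed $v$ into its positive and negative parts gives $\Delta_t(v;c,\sigma)\le\theta_t\|v\|_1$. Also $\omega_t\le\theta_t/2$.

**Lemma 4.** *In a forgetful game, $\theta_{jm}\le\frac3\rho(1-\rho)^{(j-1)/2}$ for all $j\ge1$. In particular, forgetful games are stable.*

*Proof.* Put $\kappa=1-\rho$. We first show that if $v(s)=f(s)c(s)$ with $0\le f\le\lambda$, then
$$\Delta_{jm}(v;c,\sigma)\le\tfrac\lambda2\,\kappa^{j/2}\qquad(j\ge0).\tag{4}$$
Draw $s^1$ from $c$. For $h\in O^t$, let $f_h(s')=\mathbb E[f(s^1)\mid h,\ s^{t+1}=s']$, so that $vM_h$ is the coordinatewise product of $f_h$ and $cM_h$.

Condition on some $h\in O^m$, and consider the operator
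$$f\mapsto\mathbb E\big[\mathbb E[f(s^1)\mid s^{m+1}]\ \big|\ s^1\big].$$
It is self-adjoint for the conditional law of $s^1$, and it fixes constants. The conditional laws of $s^{m+1}$ given $s^1$ are normalized rows of $M_h$. The operator therefore multiplies $\max f-\min f$, taken over the support, by at most $\operatorname{diam}(M_h)$. Its eigenvalues on mean-zero functions are thus at most $\operatorname{diam}(M_h)$. Its quadratic form on such functions is the variance of $f_h$. This gives the classical contraction (Cohen et al. 1993)
$$\operatorname{Var}_{c_h}(f_h)\le\operatorname{diam}(M_h)\operatorname{Var}(f(s^1)\mid h)\le\operatorname{diam}(M_h)\,\mathbb E\big[(f(s^1)-\mathbb E_cf)^2\mid h\big].$$
Averaging over $h$ and using (2) yields $\sum_h|cM_h|\operatorname{Var}_{c_h}(f_h)\le\kappa\operatorname{Var}_c(f)$. After $j$ blocks, the average variance is at most $\kappa^j\lambda^2/4$. Since $\Delta_{jm}(v;c,\sigma)$ is the corresponding average absolute deviation, the Cauchy–Schwarz inequality gives (4).

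Now let $v$ be any distribution. For $h\in O^m$ with $vM_h\neq0$ and $cM_h\ne0$, split $vM_h$ into the coordinatewise minimum $\min(vM_h,|vM_h|c_h)$ and a nonnegative remainder. The remainder has mass $|vM_h|\operatorname{dist}(v_h,c_h)$. Both $v_h$ and $c_h$ are convex combinations of normalized rows of $M_h$. By (2), the remainders therefore have total mass at most $\kappa$.

Apply (3), and use (4) with $\lambda=|vM_h|$ on the first parts. This gives
$$\theta_{jm}\le\tfrac12\kappa^{(j-1)/2}+\kappa\,\theta_{(j-1)m}.$$
Since $\theta_0\le2$, we have $\theta_m\le3/\rho$. The induction step follows from $\frac12+\frac3\rho\sqrt\kappa\le\frac3\rho$, which holds because $\sqrt\kappa\le1-\rho/2$. □

### Examples

*Hidden resets.* Suppose that in a PO-POSG each player has a state $s_i^*$ with $T_i(s_i^*|\cdot)\ge\xi>0$, such as a base to which a patroller may be recalled. Every normalized nonzero row of a one-stage matrix puts mass at least $\xi^2$ on $(s_1^*,s_2^*)$. So (1) and (2) hold with $m=\ell=1$ and $\rho=\delta=\xi^2$, whatever the observations are.

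*Hidden stochastic games.* In a primitive game, the matrix products of some length $m$ are all positive. This gives (2), and the only dominion is $S$. In an ergodic blind game, the products of some length $m$ are stochastic with diameter less than one, which gives (2). Playing two confining strategies against each other from their two initial states produces the same law of actions. The two laws of $s^{m+1}$ then overlap, so the dominions intersect.

*Informative observations.* Suppose that, under every simple profile, the laws of $o^1$ from any two beliefs $b,c$ are at distance at least $\lambda\operatorname{dist}(b,c)$, where $\lambda>0$. Then the game is stable. Indeed, the mutual informations $I(s^1;o^{t+1}\mid o^1\cdots o^t)$ sum to at most $\ln|S|$. By Pinsker's inequality, for given $c,\sigma$ the sum in Definition 4 is at most $\lambda^{-1}\sqrt{\ln|S|/(2k)}$ at some time $t<k$. Subtracting $|vM_h|c_h$ from $vM_h$ in (3) shows that $\Delta_k\le2\Delta_t$. Hence $\omega_k\to0$.

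Discounted games also fit the framework. Given any game $G$, a belief $b=p_0\otimes p_1\otimes p_2$ and $\gamma<1$, define the *restart game* as follows. Multiply $K_0$ by $\gamma$, and add an observation $\star$ with
$$K_0(\star,s_0'|s_0)=(1-\gamma)p_0(s_0'),\qquad K_i(\star,s_i'|s_i,a_i)=p_i(s_i').$$

**Proposition 1.** *The restart game satisfies (1) and (2) with $m=\ell=1$, $\rho=1-\gamma$ and $\delta=(1-\gamma)/|S|$. Its uniform value at $b$ is $(1-\gamma)V^\gamma(b)$, where $V^\gamma$ is the discounted value of $G$.*

*Proof.* At each stage, $\star$ occurs with probability $1-\gamma$, and the state is then redrawn from $b$. This gives the constants.

Let player 1 start a near-optimal discounted strategy of $G$ afresh after each $\star$. A cycle reaches its $j$-th stage with probability $\gamma^{j-1}$, independently of the play. Conditionally on earlier cycles, its expected reward is thus at least $V^\gamma(b)$, up to an arbitrarily small error. In expectation, $1+(n-1)(1-\gamma)$ cycles start by stage $n$, and at most $1/(1-\gamma)$ of their reward arrives later. So player 1 guarantees the claimed average. The argument for player 2 is symmetric. □

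## Value of Undiscounted Games

Let $\underline v_n$ and $\overline v_n$ be the minimum and maximum of $V_n$ over beliefs. Let $D_n=\overline v_n-\underline v_n$, and let $\Lambda_n$ be the least Lipschitz constant of $V_n$. Since $u_n(\cdot,\sigma)$ is linear with values in $[0,n]$, we have $D_n\le\Lambda_n\le n$.

**Lemma 5.** *The game has a constant uniform value $g$ if and only if $D_n/n\to0$. In that case $\underline v_n\le ng\le\overline v_n$ for all $n$.*

*Proof.* Fix $N$ and divide the play into blocks of $N$ stages. At the start of a block, player 1 computes the first two factors of $b_h$, which do not depend on $\sigma_2$. By Lemma 2(b), he has a simple strategy that secures the constant vector $\underline v_N$ during the block. He thus obtains $u_n\ge\lfloor n/N\rfloor\underline v_N$ against every simple strategy, and by Lemma 1 against every strategy. Likewise, player 2 can ensure $u_n\le\lceil n/N\rceil\overline v_N$.

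It follows that $\sup_N\underline v_N/N\le\inf_N\overline v_N/N$. If $D_n/n\to0$, the two sides coincide, and their common value is the uniform value at every belief.

Conversely, a constant uniform value $g$ gives $V_n/n\to g$ pointwise. These functions are 1-Lipschitz on a compact set, so the convergence is uniform and $D_n/n\to0$. □

The next lemma is the central step. Starting from the best belief, optimal play by player 1 keeps the value of the posterior near $\overline v_n$. Starting from the worst belief, player 2 keeps it near $\underline v_n$. We steer both plays to a common state and let the two continuation strategies play each other from there.

**Lemma 6.** *If $(\ell,\delta)$ are meeting constants, then for all $\gamma\in(0,1]$ and all $n,k$,*
$$D_n\le\frac2\delta\,(k+\ell+\omega_k\Lambda_n).$$

*Proof.* We may assume $n\ge k+\ell$, since $D_n\le n$. For $r\le n$, the difference $u_n-\gamma^ru_{n-r}$ is a combination of expected rewards with nonnegative weights of total at most $r$. Hence
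$$V_n-r\le\gamma^rV_{n-r}\le V_n.\tag{5}$$

Put $\varphi=\overline v_n-V_n$ and $\varphi'=V_n-\underline v_n$. These functions are nonnegative and $\Lambda_n$-Lipschitz, and their sum is $D_n$. Let $b$ maximize $V_n$, and let $\sigma_1$ be simple and optimal at $b$. Let $b'$ minimize $V_n$, and let $\sigma_2'$ be simple and optimal at $b'$. By Lemma 2(a), (5) and $0\le u_r\le r$,
$$\sum_{h\in O^r}|bM_h|\,\varphi(b_h)\le r,\qquad\sum_{h\in O^r}|b'M_h|\,\varphi'(b'_h)\le r.\tag{6}$$
The first inequality holds for $\sigma_1$ against any simple strategy, and the second for $\sigma_2'$ against any simple strategy.

Choose $\sigma_2,\sigma_1',t,t',s^*$ as in (1), and write $e=e^{s^*}$. For any belief $c$ and any simple profile, Definition 4 gives
$$c(s^*)\sum_{w\in O^k}|eM_w|\varphi(e_w)\le\sum_sc(s)\sum_{w\in O^k}|e^sM_w|\varphi(e^s_w)\le\sum_{w\in O^k}|cM_w|\varphi(c_w)+\omega_k\Lambda_n.\tag{7}$$

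For $h\in O^t$, let $\psi(h)$ be the supremum of $\sum_{w\in O^k}|eM_w|\varphi(e_w)$ over the profiles $(\sigma_1|h,\tau_2)$ with $\tau_2$ simple. Let player 2 follow $\sigma_2$ for $t$ stages and then, after each $h$, switch to a strategy that nearly attains $\psi(h)$. Apply (7) with $c=b_h$, average with the weights $|bM_h|$, and use (6) with $r=t+k$. We obtain
$$\sum_{h\in O^t}(bM_h)(s^*)\,\psi(h)\le k+\ell+\omega_k\Lambda_n.$$
By (1), the weights on the left sum to at least $\delta$. So some $h$ satisfies $\psi(h)\le(k+\ell+\omega_k\Lambda_n)/\delta$.

Define $\psi'(h')$ symmetrically, using $\varphi'$ and the profiles $(\tau_1,\sigma_2'|h')$. The same argument gives $h'\in O^{t'}$ for which $\psi'(h')$ obeys the same bound. The profile $(\sigma_1|h,\sigma_2'|h')$ is admissible in both suprema. Under this profile,
$$D_n=\sum_{w\in O^k}|eM_w|\big(\varphi(e_w)+\varphi'(e_w)\big)\le\psi(h)+\psi'(h').\qquad\square$$

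**Theorem 1.** *A stable game has a constant uniform value for every reward function if and only if it has no disjoint dominions.*

*Proof.* Suppose there are no disjoint dominions. Lemmas 3 and 6 and the bound $\Lambda_n\le n$ give $\limsup_nD_n/n\le2\omega_k/\delta$ for every $k$. By stability $D_n/n\to0$, and Lemma 5 applies.

Conversely, let $E_1$ and $E_2$ be disjoint dominions of players 1 and 2, and let $R$ be the indicator of $E_1$. The uniform value is 1 at some state of $E_1$ and 0 at some state of $E_2$. □

### A Lipschitz Constant Independent of the Horizon

Lemma 6 bounds $D_n$ in terms of $\Lambda_n$. We now bound $\Lambda_n$ in terms of the range of an earlier value function, by a two-norm inequality of the type introduced by Doeblin and Fortet (1937).

**Lemma 7.** *For all $\gamma\in(0,1]$ and $n\ge k$, we have $\Lambda_n\le k+D_{n-k}+\theta_k\Lambda_{n-k}$.*

*Proof.* Take beliefs $b,c$. Let $\sigma_1$ be optimal for $V_n(b)$ and $\sigma_2$ optimal for $V_n(c)$, both simple. Put $W=\gamma^k(V_{n-k}-\underline v_{n-k})$, so that $0\le W\le D_{n-k}$. Lemma 2(a) gives
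$$V_n(b)-V_n(c)\le k\operatorname{dist}(b,c)+\sum_{h\in O^k}\big(|bM_h|W(b_h)-|cM_h|W(c_h)\big).$$
The term for $h$ is at most
$$D_{n-k}\big(|bM_h|-|cM_h|\big)^++\Lambda_{n-k}|bM_h|\operatorname{dist}(b_h,c_h),$$
where the second summand is absent if either mass is zero. The positive parts sum to at most $\operatorname{dist}(b,c)$. For the remaining terms,
$$\sum_h|bM_h|\operatorname{dist}(b_h,c_h)=\tfrac12\Delta_k(b;c,\sigma)=\tfrac12\Delta_k(b-c;c,\sigma)\le\theta_k\operatorname{dist}(b,c).\qquad\square$$

**Theorem 2.** *Consider a forgetful game with constants $(m,\rho)$ and meeting constants $(\ell,\delta)$. Put*
$$k=m\Big(1+\Big\lceil\frac2\rho\ln\frac{12}{\rho\delta}\Big\rceil\Big),\qquad\Lambda=\frac{6(k+\ell)}\delta.$$

*(i) For every $\gamma\in(0,1]$ and every $n$, the function $V_n$ is $\Lambda$-Lipschitz. So is $V^\gamma$ for every $\gamma<1$.*

*(ii) The game has a constant uniform value $g$. From every belief, player 1 has one strategy that guarantees $u_n\ge ng-2\Lambda$ for all $n$. Player 2 has one that guarantees $u_n\le ng+2\Lambda$ for all $n$.*

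*(iii) For all $b$ and $\gamma<1$, the value $V^\gamma(b)$ differs from $g/(1-\gamma)$ by at most $2\Lambda$.*

*Proof.* (i) Lemma 4 gives $\theta_k\le\delta/4$, and hence $\omega_k\le\delta/8$. For $n<k$ we have $\Lambda_n\le n\le\Lambda$. For $n\ge k$, Lemmas 6 and 7 give
$$\Lambda_n\le k+\frac{2(k+\ell)}\delta+\frac14\Lambda_{n-k}+\frac14\Lambda_{n-k}\le\frac\Lambda2+\frac{\Lambda_{n-k}}2.$$
By induction $\Lambda_n\le\Lambda$, and the bound passes to the limit $V^\gamma$.

(ii) Since $D_n\le\Lambda$, Lemma 5 gives a constant uniform value $g$ with $ng-\Lambda\le V_n\le ng+\Lambda$. Let $\sigma_1^N$ be simple and optimal for $V_N(b)$. For $n\le N$ and simple $\sigma_2$, Lemma 2(a) gives
$$u_n(b,\sigma_1^N,\sigma_2)\ge V_N(b)-\overline v_{N-n}\ge ng-2\Lambda.$$
The set of simple strategies is compact, and each $u_n$ is continuous. Any limit point of $(\sigma_1^N)$ therefore satisfies this inequality for all $n$. Lemma 1 extends it to all $\sigma_2$. The argument for player 2 is symmetric.

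(iii) The discounted payoff equals $(1-\gamma)\sum_{n\ge1}\gamma^{n-1}u_n$, where $u_n$ is undiscounted. Apply (ii). □

## Algorithm

The algorithm approximates $\underline v_N/N$ and $\overline v_N/N$ for growing $N$ until they are close. Its representation and linear program adapt the $\alpha\beta$-vectors and the backup of Horák and Bošanský (2019), with a fixed grid in place of heuristic search. We assume rational input and put $d=|S_0|+|S_1|+|S_2|-3$.

### Approximating $V_n$

Fix positive integers $L$ and $J$, and put $\eta=(d+3)L/J$. Let $B_i$ be the set of distributions on $S_i$ whose coordinates are multiples of $1/J$.

Every distribution $p$ on $S_i$ is a convex combination of *neighbors*, meaning points of $B_i$ within $1/J$ of $p$ in each coordinate. Indeed, the fractional part of $Jp$ lies in the unit cube and has an integer sum, so it is a convex combination of 0–1 vectors with that sum. A neighbor is at distance at most $|S_i|/(2J)$ from $p$.

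**Definition 5.** A *node* is a triple $x=(\zeta,\beta,\alpha)$ with $\zeta\in B_0$, $\beta\in B_1$, and $\alpha\in\{0,L/J,\dots,L\}^{S_2}$ satisfying $\min\alpha=0$. Its *exact offset* at horizon $n$ is
$$z_n^*(x)=\min_{p_2}\big[V_n(\zeta\otimes\beta\otimes p_2)-\alpha\cdot p_2\big].$$

There are at most $|S_2|(J+1)^d$ nodes. By Lemma 2(b), $z_n^*(x)$ is the largest constant $z$ such that player 1 can secure $\alpha+z$ at $(\zeta,\beta)$ in $n$ stages.

### Computing the Backup via Linear Programming

Fix a node $x=(\zeta,\beta,\alpha)$. For each $o$, write
$$\sum_{s_0}\zeta(s_0)K_0(o,\cdot|s_0)=\nu_o\zeta_o,$$
where $\nu_o\ge0$ and $\zeta_o$ is a distribution. Choose a neighbor $\hat\zeta_o$ of $\zeta_o$.

Given offsets $z$ on the nodes, let $Hz(x)$ be the largest $v$ that satisfies the constraints below. The other variables are $y(s_1,a_1)\ge0$ and $\lambda^o(x')\ge0$, where $x'=(\hat\zeta_o,\beta',\alpha')$ ranges over the nodes with first component $\hat\zeta_o$.

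$$\sum_{a_1}y(s_1,a_1)=\beta(s_1)\qquad\forall s_1\tag{8a}$$

$$\sum_{x'}\lambda^o(x')\beta'(s_1')=\sum_{s_1,a_1}y(s_1,a_1)K_1(o,s_1'|s_1,a_1)\qquad\forall o,s_1'\tag{8b}$$

$$\begin{aligned}\alpha(s_2)+v\le{}&\sum_{s_0,s_1,a_1}\zeta(s_0)y(s_1,a_1)R(s,a)\\&+\sum_{o,s_2',x'}\nu_oK_2(o,s_2'|s_2,a_2)\lambda^o(x')\big(\alpha'(s_2')+z(x')\big)\qquad\forall s_2,a_2\end{aligned}\tag{8c}$$

A feasible solution defines a *step rule* by the splitting construction of Aumann and Maschler (1995). In state $s_1$, player 1 plays $a_1$ with probability $y(s_1,a_1)/\beta(s_1)$. After seeing $o$ and $s_1'$, he privately draws a node $x'$ with probability proportional to $\lambda^o(x')\beta'(s_1')$.

Suppose that $(s_0,s_1)$ has law $\zeta\otimes\beta$ given $(s_2,a_2)$. By (8b), the probability of $(o,s_2',x',s_0',s_1')$ is then
$$\nu_oK_2(o,s_2'|s_2,a_2)\lambda^o(x')\cdot\zeta_o(s_0')\beta'(s_1').\tag{9}$$
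So $(s_0',s_1')$ has law $\zeta_o\otimes\beta'$ given $x'$ and everything player 2 has seen.

Equation (9) also shows that the coefficients of $z$ in (8c) sum to one. Hence $H$ is monotone and commutes with adding constants. It is therefore nonexpansive in the maximum norm.

**Lemma 8.** *If $V_n$ is $L$-Lipschitz, then $\|Hz_n^*-z_{n+1}^*\|_\infty\le\eta$.*

*Proof.* For the upper bound on $Hz_n^*(x)$, take a feasible solution with $z=z_n^*$. Replacing $\hat\zeta_o$ by $\zeta_o$ changes $V_n$ by at most $\eta$. By Lemma 2(b), player 1 can thus secure $\alpha'+z_n^*(x')-\eta$ at $(\zeta_o,\beta')$ in $n$ stages. Let him use the step rule and then this strategy. By (9) and (8c), he secures $\alpha+v-\eta$ at $(\zeta,\beta)$ in $n+1$ stages. Hence $v\le z_{n+1}^*(x)+\eta$.

For the lower bound, let a simple $\sigma_1$ secure $\alpha+z_{n+1}^*(x)$ at $(\zeta,\beta)$. Put $y(s_1,a_1)=\beta(s_1)\sigma_1(a_1|s_1)$. Write the right side of (8b) as $\mu_oq_o(s_1')$, where $\mu_o\ge0$ and $q_o$ is a distribution. Let $f_o(s_2')$ be the $n$-stage payoff of $\sigma_1|o$ against a best response from $\zeta_o\otimes q_o\otimes e^{s_2'}$. Player 2 may play any $a_2$ and then respond optimally, so
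$$\alpha(s_2)+z_{n+1}^*(x)\le\sum_{s_0,s_1,a_1}\zeta(s_0)y(s_1,a_1)R(s,a)+\sum_{o,s_2'}\nu_oK_2(o,s_2'|s_2,a_2)\mu_of_o(s_2').\tag{10}$$

Fix $o$ and put $F(p_2)=V_n(\zeta_o\otimes q_o\otimes p_2)$. Then $f_o\cdot p_2\le F(p_2)$ for all $p_2$. Define $\tilde f=\max(f_o,\ \max f_o-L)$ coordinatewise.

The vector $\tilde f$ is still a minorant of $F$. To see this, obtain $p_2'$ from $p_2$ by moving the mass on the raised coordinates to a maximizer of $f_o$. Then
$$\tilde f\cdot p_2=f_o\cdot p_2'-L\operatorname{dist}(p_2,p_2')\le F(p_2')-L\operatorname{dist}(p_2,p_2')\le F(p_2).$$

Let $\alpha'$ be $\tilde f-\min\tilde f$, rounded down to multiples of $L/J$. Write $q_o=\sum_j\pi_j\beta_j$ as a convex combination of distinct neighbors, and let $x_j=(\hat\zeta_o,\beta_j,\alpha')$. Since $\alpha'+\min\tilde f\le\tilde f$, the Lipschitz property gives
$$z_n^*(x_j)\ge\min\tilde f-\frac{L(|S_0|+|S_1|)}{2J}.$$
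The rounding lost at most $L/J$, so $\alpha'+z_n^*(x_j)\ge f_o-\eta$ in every coordinate.

Set $\lambda^o(x_j)=\mu_o\pi_j$ and all other $\lambda^o$ to zero. Then (8a) and (8b) hold, and (10) gives (8c) with $v=z_{n+1}^*(x)-\eta$. □

### The Algorithm

Let $G'$ be the game $G$ with the players exchanged and the reward replaced by $1-R$.

> **Algorithm 1** (input: a game $G$ and $\epsilon\in(0,1)$)
>
> 1. **for** $N=1,2,4,\dots$ **do**
> 2. &emsp; $L\leftarrow N$, or any positive integer known to bound $\Lambda_0,\dots,\Lambda_N$
> 3. &emsp; $J\leftarrow\lceil12(d+3)L/\epsilon\rceil$
> 4. &emsp; $\underline g\leftarrow\texttt{bound}(G)$; $\ \overline g\leftarrow1-\texttt{bound}(G')$
> 5. &emsp; **if** $\overline g-\underline g\le3\epsilon/4$ **then return** $\underline g,\overline g$
> 6. **procedure** $\texttt{bound}(G)$
> 7. &emsp; $z_0(\zeta,\beta,\alpha)\leftarrow-\max\alpha$ for every node
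> 8. &emsp; **for** $n=0,\dots,N-1$ **do** $z_{n+1}\leftarrow Hz_n$, rounded down to multiples of $L/J$
> 9. &emsp; **return** $\min_x\,(z_N(x)-z_0(x))/N$

With $L=N$, the algorithm needs none of the constants $m,\rho,\ell,\delta$.

**Theorem 3.** *Let $G$ have a constant uniform value $g$, as every stable game without disjoint dominions does.*

*(i) Algorithm 1 terminates, and both outputs are within $\epsilon$ of $g$.*

*(ii) Under the assumptions of Theorem 2 and for fixed $d$, it solves $O(\Lambda^{d+1}/\epsilon^{2d+1})$ linear programs with $L=N$, and $O((\Lambda/\epsilon)^{d+1})$ with $L=\lceil\Lambda\rceil$. Its running time is polynomial in $\Lambda/\epsilon$ and the input size.*

*(iii) If $|S_0|=1$, in particular for PO-POSGs, the last round yields a finite-state strategy for each player with at most $(d+3)(J+1)^d$ memory states. From every initial state, these strategies guarantee $u_n\ge n(g-\epsilon)-C$ and $u_n\le n(g+\epsilon)+C$, respectively, with $C$ independent of $n$.*

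*Proof.* (i) We have $z_0=z_0^*$. Lemma 8, nonexpansiveness and the rounding give $\|z_N-z_N^*\|_\infty\le2N\eta$.

Every node satisfies $z_N^*(x)-z_0^*(x)\ge\underline v_N$, because $\alpha\cdot p_2\le\max\alpha$. The same difference is at most $\underline v_N+\eta$ when $\alpha=0$ and $\zeta,\beta$ are neighbors of the first two factors of a minimizer of $V_N$. Thus $\underline g$ is within $3\eta\le\epsilon/4$ of $\underline v_N/N$. Symmetrically, $\overline g$ is within $\epsilon/4$ of $\overline v_N/N$.

The test on line 5 therefore succeeds once $D_N/N\le\epsilon/4$, which eventually happens by Lemma 5. That lemma also gives $\underline g-\epsilon/4\le g\le\overline g+\epsilon/4$. Together with the test, this proves the accuracy claim.

(ii) Since $D_N\le\Lambda$, the last round has $N<8\Lambda/\epsilon$. Each round solves $O(NJ^d)$ programs. We have $J=O(\Lambda/\epsilon^2)$ or $J=O(\Lambda/\epsilon)$ for the two choices of $L$, and summing over rounds gives the counts. The offsets are multiples of $L/J$ of magnitude $O(N+L)$, so each program has polynomial bit size.

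(iii) Following a standard device for monotone maps (Gaubert and Gunawardena 2004), put
$$\bar z=\max_{0\le n<N}(z_n-n\underline g).$$
For each $n<N$, we have $H\bar z\ge Hz_n-n\underline g\ge z_{n+1}-n\underline g$. Line 9 gives $z_N-N\underline g\ge z_0$. Hence $H\bar z\ge\bar z+\underline g$.

Solve (8) once more at every node with $z=\bar z$, and let player 1 use the nodes as memory states. He starts at the node with $\alpha=0$ and with $\beta$ the point mass at his initial state. He then always applies the step rule of his current node $x_t$.

Since $|S_0|=1$, no rounding of $\zeta$ occurs. By (9) and induction, $s_1^t$ has law $\beta_t$ given the past and current nodes and the history of player 2. Put $\Phi_t=\alpha_t(s_2^t)+\bar z(x_t)$. Constraint (8c) gives
$$\mathbb E[R(s^t,a^t)+\Phi_{t+1}]\ge\mathbb E[\Phi_t]+\underline g.$$
The variables $\Phi_t$ take values in a fixed finite set. Summing over $t$ gives $u_n\ge n\underline g-C\ge n(g-\epsilon)-C$. The same construction in $G'$ serves player 2. □

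**Corollary 1.** *Fix $d$. In every game, $(1-\gamma)V^\gamma(b)$ can be approximated within $\epsilon$ in time polynomial in $1/\epsilon$, $1/(1-\gamma)$ and the input size. If the game satisfies the assumptions of Theorem 2 and $\Lambda$ is given, the time is polynomial in $\Lambda/\epsilon$ and the input size, however close $\gamma$ is to one.*

*Proof.* For the first claim, run Algorithm 1 on the restart game. By Proposition 1, its constant in Theorem 2 is bounded by a polynomial in $|S|$ and $1/(1-\gamma)$.

For the second claim, use the same method if $1/(1-\gamma)<4\Lambda/\epsilon$. Otherwise, Theorem 2(iii) shows that $g$ is within $\epsilon/2$ of $(1-\gamma)V^\gamma(b)$, and it suffices to approximate $g$ within $\epsilon/2$. □

## Limits of Approximation

We use the following result of Madani, Hanks, and Condon (2003). Let $v$ be the supremum of the acceptance probabilities of a probabilistic finite automaton with rational transitions. No algorithm distinguishes the automata with $v\ge3/4$ from those with $v\le1/4$.

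**Proposition 2.** *No algorithm approximates the uniform value at a given belief within $1/5$ for all PO-POSGs without disjoint dominions, even under the promise that this value exists. The same holds for forgetful PO-POSGs.*

*Proof.* Take an automaton with state set $Q$ and initial state $q_0$. Player 2 has one action and the states $Q\cup\{\mathit{win},\mathit{lose}\}$, and he starts in $q_0$. Player 1 has one state. His actions are announced publicly and consist of the letters and *stop*.

A letter moves a state of $Q$ as in the automaton. The action *stop* sends accepting states to *win* and the other states of $Q$ to *lose*. Neither kind of action changes *win* or *lose*. The reward is 1 in *win* and 0 elsewhere.

For the first claim, add an action that sends every state to $q_0$, and delete the states unreachable from $q_0$. Player 1 can now reach every state from every state with positive probability. So the only dominion of player 2 is the whole state set. Player 1 learns nothing, so the probability of *win* at any stage is at most $v$. He approaches $v$ by playing a suitable word and then *stop* forever. The uniform value is $v$.

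For the second claim, instead toss a fair public coin at each stage. On tails, the action is carried out. On heads, it is ignored, the observation tells whether the state is *win*, *lose* or in $Q$, and a state in $Q$ returns to $q_0$. The matrices for heads have diameter zero, so (2) holds with $m=1$ and $\rho=1/2$.

Until the first executed *stop*, player 1 learns only the coin tosses, so he wins with probability at most $v$. He approaches $v$ by starting a suitable word, followed by *stop*, anew after each heads. Almost surely one attempt is completed. The uniform value is again $v$. □

## Conclusions

The value of a PO-POSG can be approximated without discounting when the public belief is stable and the players have no disjoint dominions. If such a game is also forgetful, its value functions are Lipschitz uniformly in the horizon and the discount factor. Discounted games are the special case in which a public restart provides both properties.

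Several questions remain. We do not claim that $\Lambda$ or the running time is optimal. The algorithm is exponential in the number of states and has not been evaluated experimentally, so a heuristic search that uses $\Lambda$ would be a natural next step. The finite-state strategies are constructed only for games without a jointly hidden component.

## References

Akian, M.; Gaubert, S.; and Hochart, A. 2015. Ergodicity conditions for zero-sum games. *Discrete and Continuous Dynamical Systems* 35(9).

Aumann, R. J., and Maschler, M. 1995. *Repeated Games with Incomplete Information*. MIT Press.

Chatterjee, K.; Lurie, D.; Saona, R.; and Ziliotto, B. 2026. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

Cohen, J. E.; Iwasa, Y.; Rautu, G.; Ruskai, M. B.; Seneta, E.; and Zbaganu, G. 1993. Relative entropy under mappings by stochastic matrices. *Linear Algebra and its Applications* 179.

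De Meyer, B. 1996. Repeated games, duality and the central limit theorem. *Mathematics of Operations Research* 21(1).

Delage, A.; Buffet, O.; Dibangoye, J. S.; and Saffidine, A. 2022. HSVI can solve zero-sum partially observable stochastic games. arXiv:2210.14640.

Demirci, Y. E.; Kara, A. D.; and Yüksel, S. 2023. Average cost optimality of partially observed MDPs: Contraction of non-linear filters, optimal solutions and approximations. arXiv:2312.14111.

Doeblin, W., and Fortet, R. 1937. Sur des chaînes à liaisons complètes. *Bulletin de la Société Mathématique de France* 65.

Escudie, E. C.; Sabatelli, M.; and Dibangoye, J. S. 2026. An ε-optimal sequential approach for solving zs-POSGs. arXiv:2602.24092.

Gaubert, S., and Gunawardena, J. 2004. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the AMS* 356(12).

Gensbittel, F., and Renault, J. 2015. The value of Markov chain games with incomplete information on both sides. *Mathematics of Operations Research* 40(4).

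Hochart, A. 2019. An accretive operator approach to ergodic zero-sum stochastic games. *Journal of Dynamics and Games* 6(1).

Horák, K., and Bošanský, B. 2019. Solving partially observable stochastic games with public observations. In *AAAI*.

Horák, K.; Bošanský, B.; Kovařík, V.; and Kiekintveld, C. 2023. Solving zero-sum one-sided partially observable stochastic games. *Artificial Intelligence* 316.

Kaijser, T. 1975. A limit theorem for partially observed Markov chains. *Annals of Probability* 3(4).

Kim, J. W., and Mehta, P. G. 2023. Variance decay property for filter stability. arXiv:2305.12850.

Madani, O.; Hanks, S.; and Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147.

McDonald, C., and Yüksel, S. 2020. Exponential filter stability via Dobrushin's coefficient. *Electronic Communications in Probability* 25.

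Platzman, L. K. 1980. Optimal infinite-horizon undiscounted control of finite probabilistic systems. *SIAM Journal on Control and Optimization* 18(4).

Saha, S. 2014. Zero-sum stochastic games with partial information and average payoff. arXiv:1409.4030.

Yu, H., and Bertsekas, D. P. 2008. On near optimality of the set of finite-state controllers for average cost POMDP. *Mathematics of Operations Research* 33(1).

Ziliotto, B. 2016. Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim vₙ. *Annals of Probability* 44(2).
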